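# Exact Conditions for Contraction Metrics and Tracking of Group-Affine Systems on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**— Control contraction metrics (CCMs) on Lie groups certify tracking through an infinite-dimensional convex program. We give exact conditions for group-affine systems with left-invariant input fields, and for metrics that are uniformly bounded in a left-invariant frame. On every connected Lie group, a strong CCM exists if and only if a Kalman-type algebraic test holds. A second test characterizes when all feasible trajectories can be tracked exponentially with uniform rate, overshoot and gain, preview being allowed. The tests agree when the inputs span a subalgebra, and differ in general. For weak CCMs, constant metrics lose nothing on amenable groups. In contrast, every connected non-amenable group has a semidirect product with a vector space on which some system has a CCM but no constant one. For polytopic input sets, existence is a semidefinite feasibility problem on amenable groups and is NP-hard in general.

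*Index Terms*— contraction analysis, Lie groups, tracking control, converse theorems, amenability

## I. Introduction

Contraction analysis deduces the convergence of trajectories from their linearizations [3]. The CCM method of Manchester and Slotine [2] turns it into a design tool: one metric, found by convex optimization, stabilizes every feasible trajectory.

Wu, Yi and Manchester [1] carried the method to Lie groups. Their conditions are sufficient, and the unknown is a matrix function of state and time. Later work parameterizes this function by neural networks [4], or tests contraction in a given invariant metric [5]. A converse is proved in [6] on Euclidean space, assuming a smooth, quadratically bounded incremental Lyapunov function.

These results leave three questions open. Which systems on a Lie group satisfy the conditions of [1]? When the conditions fail, could another controller succeed? When can the search over functions be replaced by a finite problem? We address them for group-affine systems [7], [8] with left-invariant input fields. This class contains linear systems, invariant kinematics, the thrust-and-rate quadrotor model, and the $SE(3)$ example of [1]. For stability questions on closely related systems, see [9]. The contributions are the following.

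1. We give a necessary and sufficient algebraic test for a uniformly bounded strong CCM on any connected Lie group (Theorem 6). On $\mathbb R^n$ it is linear stabilizability.

2. We characterize exponential tracking of all references with uniform rate, overshoot and gain (Theorem 7). No Lyapunov function is assumed, and the input may depend on the whole reference. If the inputs span a subalgebra, or the group is solvable, this property is equivalent to the sufficient conditions of [1] (Corollary 8). In general it is strictly weaker.

3. We show that amenability of $G$ is exactly what makes constant metrics as good as uniformly bounded ones on all semidirect products of $G$ with vector spaces (Theorems 1 and 10). Without amenability, existence of a CCM on a polytope of inputs is NP-hard (Proposition 11).

Several tools are borrowed. Averaging a convex problem over an amenable group is the Hunt–Stein principle; see [10], and [11] for compact symmetries in dynamics. The link between non-amenability and bounded vector fields of positive divergence is classical; compare [12]. The controller in the Appendix is a continuation method in the spirit of [15] and [2]. Proposition 11 combines Perron's triangularization, as used in [17], with the sub-action construction of ergodic optimization.

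*Notations:* $G$ is a connected Lie group with Lie algebra $\mathfrak g$, and $\mathfrak r$ is the radical (the largest solvable ideal) of $\mathfrak g$. An inner product identifies $\mathfrak g$ with its dual and defines a left-invariant distance $d$. The left translate of $\xi\in\mathfrak g$ to $x$ is $x\xi$, and $\mathrm{ad}_\xi=[\xi,\cdot]$. We write $\mathrm{He}\{X\}=X+X^\top$, and $D_f$ for the derivative along $f$. Inputs are measurable and locally bounded. The letter $C$ denotes constants that do not depend on the input. Standard Lie theory is taken from [14].

## II. Preliminaries

Consider the system
$$
\dot x=f(x)+xBu,\qquad f(x)=\mathcal X(x)+xa, \tag{1}
$$
with $x\in G$ and $u\in\mathbb R^m$. Here $a\in\mathfrak g$, the map $B=[b_1,\dots,b_m]:\mathbb R^m\to\mathfrak g$ is injective, and the flow $\phi_t$ of $\mathcal X$ consists of automorphisms of $G$. Write $e^{t\mathcal D}$ for the differential of $\phi_t$ at the identity. Then $A=\mathcal D-\mathrm{ad}_a$ is a derivation of $\mathfrak g$. The variation $\eta=x^{-1}\delta x$ and its adjoint satisfy
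$$
\dot\eta=A_u\eta+B\,\delta u,\qquad A_u:=A-\mathrm{ad}_{Bu}, \tag{2}
$$
$$
\dot p=-A_u^\top p. \tag{3}
$$

**Problem set.** We call (1) *uniformly trackable* if there are $C,\lambda>0$ with the following property. For every feasible pair $(x_\star,u_\star)$ and every $x(0)\in G$, some input $u$ achieves, for almost all $t\ge0$,
$$
d(x(t),x_\star(t))+|u(t)-u_\star(t)|\le Ce^{-\lambda t}d(x(0),x_\star(0)). \tag{4}
$$
No common bound is imposed on the reference inputs, and $u$ may depend on their future values.

Let $U\subseteq\mathbb R^m$ and $\lambda>0$. A symmetric $C^1$ matrix function $W(x,t)$ is a *CCM on $U$ with rate $\lambda$*, written in dual form, if the following hold for all $x\in G$ and $t\geq0$.

**M0** $\ \alpha_1I\le W\le\alpha_2I$, for fixed $\alpha_1,\alpha_2>0$.

**M1** For all $u\in U$ and $p\in\ker B^\top$,
$$
p^\top\big(-\partial_tW-D_{f+xBu}W+\mathrm{He}\{A_uW\}+2\lambda W\big)p\le0 .
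$$

The CCM is *strong* if $U=\mathbb R^m$ and the input fields are Killing:

**M2** $\ D_{xb_i}W+\mathrm{He}\{\mathrm{ad}_{b_i}W\}=0$ for $i=1,\dots,m$.

When **M2** is not required we speak of a *weak* CCM. By Finsler's lemma, and up to an arbitrarily small change of $\lambda$, the strong conditions are (18)–(20) of [1] in a left-invariant frame. For constant $W$, **M1** is the linear matrix inequality (LMI)
$$
p^\top\big(\mathrm{He}\{A_uW\}+2\lambda W\big)p\le0,\qquad u\in U,\ p\in\ker B^\top. \tag{5}
$$
Since $A_u$ is affine in $u$, this is a finite system when $U$ is a polytope or $\mathbb R^m$.

A nonzero solution of (3) is called *hidden* if it is bounded on $[0,\infty)$ and $B^\top p\equiv0$. A CCM on $\mathbb R^m$ excludes hidden solutions, because $p^\top Wp$ would grow exponentially along them.

We use three facts about amenability [13].

- A connected Lie group is amenable if and only if the Killing form of $\mathfrak g/\mathfrak r$ is negative definite (the case $\mathfrak g=\mathfrak r$ included). Thus compact groups, solvable groups and $SE(n)$ are amenable, while $SL(2,\mathbb R)$ is not.
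- An extension of an amenable group by an amenable group is amenable.
- Amenability is equivalent to Reiter's condition. It asks for probability densities $\psi_j$, relative to right Haar measure, with $\|\psi_j(\cdot\,y)-\psi_j\|_1\to0$ uniformly for $y$ in compact sets.

## III. Exact Conditions on Lie Groups

### A. Reduction to constant metrics

The drift in (1) need not be invariant on $G$. It becomes invariant once time is adjoined to the group.

**Theorem 1.** Let $G$ be amenable. If (1) has a CCM on $U$, then it has a constant CCM on $U$ with the same $\lambda,\alpha_1,\alpha_2$. If the first is strong, the second can be chosen strong.

*Proof:* Give $\hat G=G\times\mathbb R$ the product $(x,t)(y,s)=(\phi_s(x)y,\,t+s)$. This is a connected amenable group. The fields $xb_i$ and $Z_u=\partial_t+f+xBu$ are left-invariant on it.

By Lemma 12 in the Appendix, there are smooth compactly supported probability densities $\psi_j$ on $\hat G$ with $\|Z\psi_j\|_1\to0$ for every left-invariant field $Z$. Time shifts are left translations. After shifting and renormalizing, we may therefore assume that the supports lie in $\{t>0\}$.

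Set $W_j=\int W\psi_j$. Left-invariant fields preserve right Haar measure, so
$$
\Big\|\int (ZW)\psi_j\Big\|=\Big\|\int W\,Z\psi_j\Big\|\le\alpha_2\|Z\psi_j\|_1\to0. \tag{6}
$$
A subsequence of $W_j$ converges to a matrix satisfying **M0**. For fixed $u$ and $p$, integrate **M1** against $\psi_j$ and pass to the limit. By (6), this gives (5). The same argument applies to **M2**. ∎

**Remark 2.** The argument extends to control-affine models $\dot g=g\,\xi(z,u)$, $\dot z=\varphi(z,u)$ on $G\times\mathbb R^l$, with $G$ amenable. Suppose the contraction inequality is imposed on a set of pairs $(z,u)$ on which $\xi$ is bounded. Average $W(g,z,t)$ over $(g,t)$. By (6), the resulting $C^1$ function $W_j(z)$ satisfies that inequality with rate $\lambda-o(1)$ and the same bounds. So dependence on pose and time cannot improve the supremal rate.

### B. Algebraic conditions

Let $\mathfrak b=\operatorname{im}B$, and let $\mathfrak h$ be the subalgebra it generates. Let $K\subset GL(\mathfrak g)$ be the closure of the group generated by $e^{\mathrm{ad}_b}$, $b\in\mathfrak b$. It consists of automorphisms and preserves $\mathfrak h$ and every ideal. Its Lie algebra contains $\mathrm{ad}_{\mathfrak h}$. The first two conditions are:

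**H1** $K$ is compact.

**H2** $\mathfrak b+\mathfrak r=\mathfrak g$.

Condition **H1** says that the linear equations $\mathrm{He}\{\mathrm{ad}_{b_i}W\}=0$ have a common solution $W>0$.

**Lemma 3.** If **H1** holds and (3) has no hidden solution for any input, then **H2** holds and $G$ is amenable.

*Proof:* Let $\pi:\mathfrak g\to\mathfrak q=\mathfrak g/\mathfrak r$ be the projection, and let $\kappa$ be the Killing form of $\mathfrak q$. By **H1**, each $\mathrm{ad}_{\pi b}$ with $b\in\mathfrak b$ is skew for a $K$-invariant inner product. As $\mathfrak q$ has no center, $\kappa$ is negative definite on $\pi\mathfrak b$.

Derivations preserve $\mathfrak r$, and all derivations of $\mathfrak q$ are inner. Hence $A_u$ induces $\mathrm{ad}_\xi$ on $\mathfrak q$, where $\xi=\xi_0-\pi Bu$ for a fixed $\xi_0$. Choose a constant $u$ for which $\xi$ is $\kappa$-orthogonal to $\pi\mathfrak b$.

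Suppose $\pi\mathfrak b\ne\mathfrak q$. Then some $\zeta\neq0$ is $\kappa$-orthogonal to $\pi\mathfrak b$ and commutes with $\xi$: take $\zeta=\xi$ if $\xi\ne0$, and any nonzero orthogonal vector otherwise. The covector $\kappa(\zeta,\pi\,\cdot)$ is a constant hidden solution, a contradiction. Thus $\pi\mathfrak b=\mathfrak q$, and $\kappa$ is negative definite. ∎

Under **H1**, let $\mathfrak r_0$ be the space of $K$-fixed vectors in $\mathfrak g$, and define
$$
\mathfrak s=[\mathfrak h,\mathfrak h],\qquad \mathfrak r_1=[\mathfrak h,\mathfrak r],\qquad \bar A=\int_KkAk^{-1}\,dk .
$$
The average $\bar A$ is a projection of $A$ onto the commutant of the $\mathrm{ad}_{b_i}$, so it is computed by linear algebra.

**Lemma 4.** Assume **H1** and **H2**. Then:

1. $\mathfrak g=\mathfrak s\oplus\mathfrak r_0\oplus\mathfrak r_1$, with $\mathfrak r=\mathfrak r_0\oplus\mathfrak r_1$ and $\mathfrak h\subseteq\mathfrak s\oplus\mathfrak r_0$.
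2. $\bar A$ is a derivation that commutes with $K$, vanishes on $\mathfrak s$, and preserves $\mathfrak r_0$ and $\mathfrak r_1$.
3. $A=\bar A+\mathrm{ad}_c$ for some $c\in\mathfrak s\oplus\mathfrak r_1$.

*Proof:* 1) The algebra $\mathfrak h$ has an invariant inner product. So $\mathfrak h=\mathfrak s\oplus\mathfrak t$, where $\mathfrak s$ is compact semisimple and $\mathfrak t$ is the center of $\mathfrak h$. By **H2**, $\mathfrak h$ maps onto the semisimple algebra $\mathfrak g/\mathfrak r$. Hence $\mathfrak t\subseteq\mathfrak r$ and $\mathfrak g=\mathfrak s\oplus\mathfrak r$. Since $\mathfrak s$ has no nonzero fixed vector, $\mathfrak t\subseteq\mathfrak r_0\subseteq\mathfrak r$. Finally, the operators $\mathrm{ad}_h$, $h\in\mathfrak h$, are skew for an invariant inner product on $\mathfrak r$. Therefore $\mathfrak r$ is the direct sum of their common kernel $\mathfrak r_0$ and the span $\mathfrak r_1$ of their ranges.

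2) As an average of derivations, $\bar A$ is a derivation. It commutes with $K$ and preserves $\mathfrak r$, so it preserves $\mathfrak r_0$ and $\mathfrak r_1$. For $h\in\mathfrak h$ we have $\mathrm{ad}_{\bar Ah}=[\bar A,\mathrm{ad}_h]=0$. The Leibniz rule then gives $\bar A[\mathfrak h,\mathfrak h]=0$.

3) Since $[\mathrm{ad}_b,A]=-\mathrm{ad}_{Ab}$, the derivation $kAk^{-1}-A$ is inner when $k=e^{\mathrm{ad}_b}$. Inner derivations form a $K$-invariant subspace, so the same holds for every $k\in K$. Thus $A-\bar A=\mathrm{ad}_c$ for some $c$. Averaging this identity shows that the $\mathfrak r_0$-component of $c$ is central, and it can be dropped. ∎

Changing the inner product affects only the constants in (4) and **M0**. Whenever **H1** and **H2** hold, we take it $K$-invariant, with $\mathfrak s,\mathfrak r_0,\mathfrak r_1$ mutually orthogonal. A constant $W$ then satisfies **M2** exactly when it commutes with $K$.

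Put $F=\bar A|_{\mathfrak r_0}$ and $\mathfrak b_0=\mathfrak b\cap\mathfrak r\subseteq\mathfrak r_0$. By **H2** and Lemma 4,
$$
\mathfrak b=\mathfrak b_0\oplus\{h+Nh:\ h\in\mathfrak s\}
$$
for a unique linear map $N:\mathfrak s\to\mathfrak r_0$ with range orthogonal to $\mathfrak b_0$. Note that $N=0$ if and only if $\mathfrak b$ is a subalgebra. The remaining conditions are:

**H3** $\bar A|_{\mathfrak r_1}$ is Hurwitz.

**H4** The pair $(F,\mathfrak b_0)$ is stabilizable.

Together they say that $(\bar A|_{\mathfrak r},\ \mathfrak b\cap\mathfrak r)$ is stabilizable. By the Hautus test, **H4** holds if and only if $\dot y=-F^\top y$ has no nonzero solution that is bounded on $[0,\infty)$ and stays orthogonal to $\mathfrak b_0$.

**Lemma 5.** Assume **H1**–**H3**, and let $\mathfrak i$ be the subalgebra generated by $\mathfrak r_1$.

1. $\mathfrak i$ is an $A$-invariant ideal. There is $W_1>0$ on $\mathfrak i$, commuting with $K$, such that $\mathrm{He}\{A|_{\mathfrak i}W_1\}<0$.
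2. $\mathfrak i^\perp=\mathfrak s\oplus\mathfrak v$ with $\mathfrak v\subseteq\mathfrak r_0$, and this space is invariant under (3). For $p=q+y\in\mathfrak s\oplus\mathfrak v$, equation (3) reads
$$
\dot q=[\omega,q],\qquad \dot y=-F^\top y, \tag{7}
$$
where $\omega$ is the $\mathfrak s$-component of $c-Bu$ and can be given any value. Moreover,
$$
B^\top p=0\iff y\perp\mathfrak b_0\ \text{ and }\ q=-N^\top y. \tag{8}
$$
3. Every solution of $\dot y=-F^\top y$ in $\mathfrak r_0$ that is bounded on $[0,\infty)$ lies in $\mathfrak v$.

*Proof:* 1) We have $[\mathfrak s,\mathfrak r_1]\subseteq\mathfrak r_1$. Also $[\mathfrak r_0,\mathfrak r_1]\subseteq\mathfrak r_1$, since $\mathrm{ad}_{\mathfrak r_0}$ commutes with $K$. So $\mathfrak i$ is an ideal. It is invariant under $\bar A$, and hence under $A$.

The eigenvalues of $\bar A$ on brackets of length $j$ in $\mathfrak r_1$ are sums of $j$ eigenvalues of $\bar A|_{\mathfrak r_1}$. By **H3**, $\bar A|_{\mathfrak i}$ is therefore Hurwitz, and all sufficiently long brackets vanish. Thus the lower central series $\mathfrak i^j$ of $\mathfrak i$ terminates.

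On $\mathfrak i^j/\mathfrak i^{j+1}$, start from a $K$-invariant norm and form $\int_0^\infty|e^{t\bar A}\xi|^2dt$. This quadratic form is $K$-invariant, and $\bar A$ is strictly dissipative for it. The $\mathfrak r_1$-component of $c$ acts as zero on this quotient, and the $\mathfrak s$-component acts skewly. So $A$ is strictly dissipative there too.

Choose $K$-invariant complements to the terms of the series. Then $A|_{\mathfrak i}$ is block triangular with strictly dissipative diagonal blocks. Weighting the $j$-th block by $\varepsilon^j$, with $\varepsilon$ small, makes $A|_{\mathfrak i}$ strictly dissipative. Let $W_1$ be the inverse of the resulting Gram matrix.

2) Since $\mathfrak r_1\subseteq\mathfrak i\subseteq\mathfrak r$, we can take for $\mathfrak v$ the orthogonal complement of $\mathfrak i\cap\mathfrak r_0$ in $\mathfrak r_0$. The vector $c-Bu-\omega$ lies in $\mathfrak r_1+(\mathfrak h\cap\mathfrak r_0)$. As $[\mathfrak h,\mathfrak r_0]=0$, it acts as zero on $\mathfrak g/\mathfrak i$. Hence $A_u$ induces $\mathrm{ad}_\omega\oplus F$ on that quotient. Transposing gives (7), and (8) follows from the definition of $N$.

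3) For $\xi\in\mathfrak i\cap\mathfrak r_0$, the product $\langle y(t),e^{tF}\xi\rangle$ is constant, while $e^{tF}\xi\to0$. Hence it is zero. ∎

**Theorem 6.** On any connected Lie group, the following are equivalent for (1):

(i) there is a strong CCM;

(ii) there is a constant strong CCM;

(iii) **H1**–**H4** hold.

In that case $G$ is amenable, and the metric in (ii) can be given the rate and bounds of any metric in (i).

*Proof:* 1) *(i) implies (ii).* Integrating **M2** gives $W(x\exp b,t)=kW(x,t)k^\top$ for $b\in\mathfrak b$, where $k=e^{-\mathrm{ad}_b}$. Iterating and using **M0**, we get $\|k\|^2\le\alpha_2/\alpha_1$ on $K$. So **H1** holds. Lemma 3 gives **H2** and amenability, and Theorem 1 applies.

2) *(ii) implies (iii).* We have **H1** and **H2** from part 1), and $W$ commutes with $K$. The space $\mathfrak r_1$ is $K$-invariant and lies in $\ker B^\top$. For $p\in\mathfrak r_1$, apply (5) with $u=0$ to $k^{-1}p$ and integrate over $K$. This gives
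$$
\langle p,\bar AWp\rangle\le-\lambda\langle p,Wp\rangle .
$$
Since $\bar A$ is block diagonal, the $\mathfrak r_1$-block of $W$ is a Lyapunov matrix for $\bar A|_{\mathfrak r_1}$. This proves **H3**.

Now let $p=q+y\in\mathfrak s\oplus\mathfrak v$. The matrix $W$ preserves $\mathfrak r_0$ and $\mathfrak r_0^\perp$, and $W\mathrm{ad}_\omega$ is skew. So (7) gives
$$
\langle A^\top p,Wp\rangle=\langle F^\top y,Wy\rangle. \tag{9}
$$
For $y\in\mathfrak v$ orthogonal to $\mathfrak b_0$, choose $q=-N^\top y$. Then (5), (8) and (9) yield
$$
\langle F^\top y,Wy\rangle\le-\lambda\langle p,Wp\rangle\le-\lambda\langle y,Wy\rangle .
$$
By Lemma 5(3), a bounded solution of $\dot y=-F^\top y$ orthogonal to $\mathfrak b_0$ obeys this inequality. Then $\langle y,Wy\rangle$ grows exponentially unless $y=0$. This proves **H4**.

3) *(iii) implies (ii).* By **H4**, there is $W_F>0$ on $\mathfrak r_0$ with $\langle F^\top y,W_Fy\rangle<0$ for all nonzero $y\perp\mathfrak b_0$. Let $W_0$ be block diagonal, equal to the identity on $\mathfrak s$, to the $\mathfrak v$-block of $W_F$ on $\mathfrak v$, and to zero on $\mathfrak i$. By (7) and (8), $\langle A^\top p,W_0p\rangle<0$ for nonzero $p\in\mathfrak i^\perp\cap\ker B^\top$.

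Extend $W_1$ by zero on $\mathfrak i^\perp$. Then $\langle A^\top p,W_1p\rangle\le0$, with equality only on $\mathfrak i^\perp$. By compactness of the unit sphere of $\ker B^\top$, the matrix $W=W_0+\tau W_1$ satisfies (5) at $u=0$ for large $\tau$ and some $\lambda>0$. It is positive definite and commutes with $K$, so it is a strong CCM.

Finally, (ii) trivially implies (i). ∎

### C. Uniform tracking

Tracking itself is governed by a relaxation of **H4**:

**H4′** The equation $\dot y=-F^\top y$ has no nonzero solution that is bounded on $[0,\infty)$, stays orthogonal to $\mathfrak b_0$, and keeps $N^\top y(t)$ on a single $K$-orbit.

**Theorem 7.** On any connected Lie group, (1) is uniformly trackable if and only if **H1**–**H3** and **H4′** hold.

*Proof:* By Lemma 13 in the Appendix, uniform trackability is equivalent to **H1** together with an estimate
$$
|p(0)|^2\le\tfrac14|p(T)|^2+\Gamma\int_0^T|B^\top p|^2dt \tag{10}
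$$
for all inputs and all solutions of (3), with fixed $T,\Gamma>0$. The lemma also shows that uniform trackability gives, for each $u(\cdot)$ and $\eta(0)$, a solution of (2) with
$$
|\eta(t)|+|\delta u(t)|\le Ce^{-\lambda t}|\eta(0)|. \tag{11}
$$

1) *Necessity of **H2**.* Along a hidden solution, $\langle p,\eta\rangle$ is constant. This contradicts (11) with $\eta(0)=p(0)$. So there are no hidden solutions, and Lemma 3 gives **H2**.

2) *Necessity of **H3**.* Let $\dot k=k\,\mathrm{ad}_{Bu}$ with $k(0)=I$. Then $\tilde\eta=k\eta$ satisfies
$$
\dot{\tilde\eta}=kAk^{-1}\tilde\eta+kB\,\delta u,\qquad kB\,\delta u\in\mathfrak h\subseteq\mathfrak r_1^\perp. \tag{12}
$$
Piecewise constant inputs move $k$ between any two points of a dense subgroup of $K$ in arbitrarily short time. Also, $\bar A$ is a limit of finite convex combinations of matrices $kAk^{-1}$ with $k$ in this subgroup. Cycling quickly through these points, we obtain inputs $u_j$ for which $k_jAk_j^{-1}\to\bar A$ weak-$*$ in $L^\infty$.

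Fix $\eta(0)\in\mathfrak r_1$, and take solutions satisfying (11) for these inputs. The curves $\tilde\eta_j$ are uniformly Lipschitz, so a subsequence converges locally uniformly. By the integral form of (12), the $\mathfrak r_1$-component of the limit is $e^{t\bar A}\eta(0)$. It decays by (11), which proves **H3**.

3) *Necessity of **H4′**.* Suppose $y$ violates **H4′**. By Lemma 5, it lies in $\mathfrak v$. The smooth curve $q=-N^\top y$ stays on one orbit. Since $K$ acts on $\mathfrak s$ as the compact adjoint group of $\mathfrak s$, the tangent space to this orbit at $q$ is $[\mathfrak s,q]$. Hence $\dot q=[\omega,q]$ has a solution $\omega(t)$, and the least-norm one is locally bounded. Choose an input that produces it. By (7) and (8), $q+y$ is a hidden solution, a contradiction.

4) *Sufficiency on $\mathfrak i^\perp$.* For $p=q+y\in\mathfrak s\oplus\mathfrak v$, put $y(t)=e^{-tF^\top}y$ and
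$$
J_T(p)=\int_0^T\Big(|\Pi y(t)|^2+\operatorname{dist}\big(-N^\top y(t),\,Kq\big)^2\Big)dt,
$$
where $\Pi$ is the orthogonal projection onto $\mathfrak b_0$. For every input, the solution of (7) has $q(t)\in Kq$. Therefore
$$
J_T(p(0))\le C\int_0^T|B^\top p|^2dt,\qquad |p(T)|^2=|q|^2+|y(T)|^2. \tag{13}
$$

Orbits of a compact linear group are real algebraic sets, and $y(t)$ is analytic. So the zero set $\mathcal Z$ of $J_T$ does not depend on $T>0$. It is a closed cone, invariant under the flow $q+y\mapsto q+y(t)$. A nonzero element of $\mathcal Z$ has $y\ne0$, and then $y(t)$ is unbounded on $[0,\infty)$ by **H4′**.

By compactness, there is $T_1$ such that each unit vector of $\mathcal Z$ at least doubles its norm at some time in $[0,T_1]$. Iterating gives uniform exponential growth on $\mathcal Z$. Fix $T_0$ with $|p(T_0)|>2|p(0)|$ on $\mathcal Z\setminus\{0\}$. On the compact set of unit vectors where this inequality fails, $J_{T_0}$ is bounded away from zero. By (13), all solutions in $\mathfrak i^\perp$ then satisfy
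$$
|p(0)|\le\tfrac12|p(T_0)|+C\|B^\top p\|_{L^2[0,T_0]}. \tag{14}
$$

5) *Sufficiency on $\mathfrak g$.* Split a solution of (3) as $p=p'+p''\in\mathfrak i\oplus\mathfrak i^\perp$. Then $\dot p'=-(A_u|_{\mathfrak i})^\top p'$. Lemma 5(1) gives
$$
|p'(t)|\le Ce^{-\mu(T-t)}|p'(T)|,\qquad t\le T,
$$
with $\mu>0$ independent of the input.

The operator $\mathrm{ad}_{Bu}$ is skew and preserves both summands. So $p''$ solves (3) with a forcing term bounded by $C|p'|$, and the transition matrices are bounded by $e^{\|A\||t-s|}$. Comparing $p''$ with an exact solution and using (14), we get
$$
|p''(0)|\le\tfrac12|p''(T_0)|+C\|B^\top p\|_{L^2[0,T_0]}+C\max_{[0,T_0]}|p'| .
$$
Iterating up to $T=jT_0$ yields
$$
|p(0)|\le C\Big(\sum_{i=0}^{j}2^{-i}e^{-\mu(j-i)T_0}\Big)|p(T)|+C\|B^\top p\|_{L^2[0,T]} .
$$
The sum tends to zero as $j\to\infty$. Squaring gives (10) for large $j$. ∎

**Corollary 8.** Suppose that $\mathfrak b$ is a subalgebra, as it is when $m=1$, or that $G$ is solvable. Then (1) is uniformly trackable if and only if it has a constant strong CCM.

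*Proof:* Either property implies **H1** and **H2**. Then $N=0$, because $\mathfrak b$ is a subalgebra or $\mathfrak s=0$. Hence **H4** and **H4′** coincide, and Theorems 6 and 7 apply. ∎

**Remark 9.** If $F$ has no nonzero imaginary eigenvalue, **H4′** reduces to two Hautus tests:

- no nonzero vector of $\ker F^\top$ is orthogonal to $\mathfrak b_0$;
- no eigenvector of $F^\top$ with eigenvalue in the open right half-plane is orthogonal to $\mathfrak b_0+\operatorname{im}N$.

Indeed, a bounded solution then converges to a vector of $\ker F^\top$. If this vector is zero, the orbit in **H4′** must be $\{0\}$.

*Example 1:* The example of [1] is $\dot R=R\Omega$, $\dot v=-\sigma v+Re$ on $SE(3)$, with input $\Omega\in\mathfrak{so}(3)$ and a fixed unit vector $e$. Here $\mathfrak b=\mathfrak s=\mathfrak{so}(3)$, $\mathfrak r_0=0$, and $\bar A=-\sigma I$ on $\mathfrak r_1=\mathbb R^3$. So a strong CCM exists if and only if $\sigma>0$. For $\sigma\le0$, no controller achieves (4).

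*Example 2:* On $SO(3)\times\mathbb R$, consider $\dot R=R\hat u$, $\dot z=\sigma z+u_1$, where $\hat u$ is the cross-product matrix of $u\in\mathbb R^3$. Now $\mathfrak r=\mathfrak r_0=\mathbb R$, $F=\sigma$, $\mathfrak b_0=0$ and $N^\top y=ye_1$. The orbits in $\mathfrak s$ are spheres. The system is uniformly trackable if and only if $\sigma\ne0$, whereas a strong CCM exists if and only if $\sigma<0$. Hence the hypothesis of Corollary 8 cannot be dropped.

### D. Non-amenable groups

Strong CCMs force amenability. Weak ones do not, and they can exploit its failure.

**Theorem 10.** Let $G$ be connected and non-amenable. There are a finite-dimensional representation $\mathcal V$ of $G$ and a system (1) on $G\ltimes\mathcal V$ with the following properties. It has a smooth time-invariant CCM on $\mathbb R^m$, and it has no constant CCM on $\mathbb R^m$ at any rate.

Together with Theorem 1, this shows that $G$ is amenable if and only if constant metrics suffice for all systems (1) on all the groups $G\ltimes\mathcal V$.

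*Proof:* 1) *The system.* Let $\rho$ be the adjoint representation of $G$ on $\mathfrak q=\mathfrak g/\mathfrak r$. Take a basis $e_1,\dots,e_r$ of $\mathfrak q$, where $r\ge3$. Put $L_i=\mathrm{ad}_{e_i}$ and $L_0=I$. The matrices $L_1,\dots,L_r$ are independent and traceless, so $L_0,\dots,L_r$ are independent.

Let $\mathcal V$ be the space of tuples $Z=(Z_0,\dots,Z_r)$ of $r\times r$ matrices, with the action $(g\cdot Z)_j=\rho(g)Z_j$. Using matrix units indexed by $0,\dots,r$, define
$$
\Lambda_i=E_{0i}+E_{i0}\quad(1\le i\le r),\qquad (\mathcal FZ)_j=\sum_{i=1}^r\sum_{l=0}^r(\Lambda_i)_{jl}\,Z_lL_i .
$$
The map $\mathcal F$ commutes with the action, so $(g,Z)\mapsto(g,e^{t\mathcal F}Z)$ is a flow of automorphisms. Consider
$$
\dot g=g\xi,\qquad \dot Z=\mathcal FZ+g\cdot v .
$$
The inputs are $\xi\in\mathfrak g$ and tuples $v\in\mathcal V$ of traceless matrices. This system has the form (1).

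Write $(\theta,\zeta)=(g^{-1}\delta g,\ g^{-1}\cdot\delta Z)$. Let $\xi_i,\theta_i$ be the coordinates of the images of $\xi,\theta$ in $\mathfrak q$. Then
$$
\dot\zeta=\mathcal F\zeta-\sum_{i=1}^r\xi_iL_i\zeta+\sum_{i=1}^r\theta_iL_iv+\delta v .
$$
For $i=0,\dots,r$, set $w_i=(\operatorname{Tr}L_i\zeta_j)_{j=0}^r\in\mathbb R^{r+1}$. These are independent linear coordinates, which we complete to a coordinate system on $\mathcal V$. The input subspace is $\{w_0=0\}$, and
$$
\dot w_0=\sum_{i=1}^r(\Lambda_i-\xi_iI)w_i+(\text{a term bilinear in }\theta\text{ and }v).
$$
Let $W_{i0}$ be the $(w_i,w_0)$-block of $W$. If $v=0$, or if the $(\theta,w_0)$-block of $W$ vanishes, **M1** reads
$$
-\dot W_{00}+\mathrm{He}\Big\{\sum_{i=1}^r(\Lambda_i-\xi_iI)W_{i0}\Big\}+2\lambda W_{00}\le0. \tag{15}
$$

2) *There is no constant CCM.* For constant $W$, the coefficients of the unbounded $\xi_i$ in (15) must vanish. So $W_{i0}$ is skew for $i\ge1$, and $\operatorname{Tr}(\Lambda_iW_{i0})=0$. The trace of (15) then gives $\operatorname{Tr}W_{00}\le0$, which is impossible.

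3) *There is a non-constant CCM.* We first claim that
$$
(\Omega_1,\dots,\Omega_r)\mapsto\sum_i[\Lambda_i,\Omega_i] \tag{16}
$$
maps tuples of skew matrices onto the traceless symmetric matrices. A symmetric matrix orthogonal to the range commutes with every $\Lambda_i$. Since $\Lambda_i\Lambda_j=E_{ij}$ for $i\ne j$, the $\Lambda_i$ generate the full matrix algebra. Such a matrix is therefore scalar, which proves the claim.

Apply Lemma 12 to the quotient of $G$ by its radical, with $X_i$ the left-invariant field of $e_i$. We get smooth bounded functions $V_i$, with bounded derivatives $X_jV_i$, such that $\sum_iX_iV_i=1$. Regard them as functions on $G$. For small $\varepsilon>0$, set
$$
W_{00}=I+\varepsilon\sum_jV_j\Lambda_j,\qquad W_{i0}=-\tfrac12X_iW_{00}+\Omega_i ,
$$
with skew matrices $\Omega_i$ to be chosen. The terms in $\xi$ cancel in (15). Since $\operatorname{Tr}(\Lambda_i\Lambda_j)=2\delta_{ij}$, what remains has trace
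$$
-2\varepsilon\sum_iX_iV_i+2\lambda(r+1).
$$
This is zero for $\lambda=\varepsilon/(r+1)$. A fixed right inverse of (16) now gives smooth bounded $\Omega_i$ for which the left side of (15) vanishes.

Complete $W$ symmetrically, with zeros in the other blocks of the $w_0$-column and with $\tau I$ on the coordinates other than $w_0$. The blocks chosen above are bounded, and $W_{00}\ge\frac12I$. So **M0** holds for large $\tau$. ∎

One might hope that another small convex program could replace (5) on these groups. The next result shows that the general problem is hard.

**Proposition 11.** Let $S_1,\dots,S_l\in\mathbb R^{\nu\times\nu}$ and $\mathcal S=\operatorname{conv}\{S_1,\dots,S_l\}$. On $GL^+(\nu)\ltimes\mathbb R^\nu$, consider the left-invariant system $\dot g=gu$, $\dot z=0$, with $u\in\mathbb R^{\nu\times\nu}$. It has a CCM on $U=-\mathcal S$ if and only if the switched system
$$
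\dot\zeta=S(t)\zeta,\qquad S(t)\in\mathcal S, \tag{17}
$$
is uniformly exponentially stable. Consequently, deciding whether (1) has a CCM on a polytope given by rational vertices is NP-hard.

*Proof:* The unactuated variation $\zeta=g^{-1}\delta z$ obeys (17) with $S=-u$. If $W_{\zeta\zeta}$ is the corresponding block, **M1** says that $\zeta^\top W_{\zeta\zeta}^{-1}\zeta$ decays at rate $2\lambda$. With **M0**, this proves necessity.

Conversely, suppose the transition matrices of (17) satisfy $\|\Phi(t,0)\|\le Ce^{-\mu t}$. Factor $g^{-1}=QR$, with $Q\in SO(\nu)$ and $R$ upper triangular with positive diagonal. Since $\frac d{dt}g^{-1}=Sg^{-1}$,
$$
Q^\top SQ=Q^\top\dot Q+\Delta,\qquad \Delta=\dot RR^{-1}.
$$
The splitting into a skew and an upper triangular matrix is unique. So $\dot Q$ and $\Delta$ are smooth functions of $(Q,S)$, linear in $S$. The vector $w=Q^\top\zeta$ satisfies $\dot w=\Delta w$. Its transition matrix is triangular and has norm at most $Ce^{-\mu t}$. Hence $\int_0^t\Delta_{ii}\,ds\le\log C-\mu t$.

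For $0<\lambda_1<\mu$, define
$$
\beta_i(Q)=\sup_{t\ge0,\ S(\cdot)}\int_0^t(\Delta_{ii}+\lambda_1)\,ds,\qquad Q(0)=Q .
$$
The supremum can be restricted to $t\le\log C/(\mu-\lambda_1)$, so $\beta_i$ is Lipschitz. Concatenating switching signals gives $\dot\beta_i+\Delta_{ii}\le-\lambda_1$ for all $S\in\mathcal S$, wherever $\beta_i$ is differentiable. Mollify in charts and patch with a partition of unity. This makes $\beta_i$ smooth with an arbitrarily small loss in $\lambda_1$.

In the coordinates $\tilde w_i=\tau^ie^{\beta_i}w_i$, the dynamics have diagonal entries $\dot\beta_i+\Delta_{ii}$ and off-diagonal entries $O(1/\tau)$. For large $\tau$, the quadratic form $|\tilde w|^2$ therefore decreases at a uniform exponential rate. Define $W_{\zeta\zeta}$ by $\zeta^\top W_{\zeta\zeta}^{-1}\zeta=|\tilde w|^2$. Then $W=\operatorname{diag}(I,W_{\zeta\zeta})$ satisfies **M1**. It satisfies **M0** because it depends only on $Q$.

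Finally, deciding stability of (17) under arbitrary switching, for rational $S_j$, is NP-hard [16]. ∎

## IV. Concluding Remarks

For systems of the form (1), both uniformly bounded strong CCMs and uniform tracking are characterized by finite-dimensional conditions on the Lie algebra. The search for a uniformly bounded weak CCM reduces to an LMI on amenable groups, and this reduction can fail beyond them.

Two questions are not settled here. When the inputs do not span a subalgebra, the controller behind Theorem 7 uses preview, and we have not characterized tracking without it. We have also not characterized tracking when the gain may grow with the reference input.

## Appendix

**Lemma 12.** Let $X_1,\dots,X_r$ be a basis of left-invariant fields on a connected Lie group $G$. Take norms relative to right Haar measure.

1. If $G$ is amenable, there are smooth compactly supported probability densities $\psi_j$ with $\|X_i\psi_j\|_1\to0$ for all $i$.
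2. Otherwise, there are smooth functions $V_i$, with all $V_i$ and $X_jV_i$ bounded, such that $\sum_iX_iV_i=1$.

*Proof:* Fix a smooth compactly supported probability density $\chi$ for left Haar measure $dy$.

1) Take a Reiter sequence $\varphi_j$. By approximation, its terms may be assumed compactly supported. Set $\psi_j(x)=\int\varphi_j(xy)\chi(y)\,dy$. Differentiation falls on $\chi$ and gives
$$
X_i\psi_j(x)=\int\big(\varphi_j(xy)-\varphi_j(x)\big)\chi_i(y)\,dy,
$$
where $\chi_i$ is a compactly supported derivative of $\chi$ with integral zero. Reiter's condition gives the claim.

2) There is a constant $C$ with $\|\psi\|_1\le C\sum_i\|X_i\psi\|_1$ for all $\psi\in C_c^\infty(G)$. If not, there would be $\psi_j$ with $\|\psi_j\|_1=1$ and $\|X_i\psi_j\|_1\to0$. Integrating along paths from the identity shows that $|\psi_j|$ would be a Reiter sequence.

By the Hahn–Banach theorem, there is then a bounded measurable $V:G\to\mathfrak g$ with $\sum_i\int V_i\,X_i\psi=-\int\psi$ for all such $\psi$. That is, $V$ has weak divergence one. Right translations preserve the measure, so $x\mapsto\mathrm{Ad}_yV(xy)$ has the same property for each $y$. Replace $V$ by
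$$
x\mapsto\int\chi(y)\,\mathrm{Ad}_yV(xy)\,dy .
$$
The divergence is still one, and left-invariant derivatives fall on the smooth compactly supported kernel $\chi(y)\mathrm{Ad}_y$. ∎

**Lemma 13.** System (1) is uniformly trackable if and only if **H1** holds and there are $T,\Gamma>0$ such that (10) holds for all inputs and all solutions of (3). In that case, (11) is achievable for every $u(\cdot)$ and $\eta(0)$.

*Proof:* 1) *Necessity.* Apply (4) with $x(0)=x_\star(0)\exp(\varepsilon\eta(0))$. The functions $v_\varepsilon=(u-u_\star)/\varepsilon$ are bounded by $Ce^{-\lambda t}|\eta(0)|$. On bounded intervals, the solution of (1) is a $C^1$ function of the initial state and of the input in $L^\infty$. Hence $x_\star^{-1}x=\exp(\varepsilon\eta_\varepsilon+o(\varepsilon))$, where $\eta_\varepsilon$ solves (2) along $u_\star$ with $\delta u=v_\varepsilon$. A weak-$*$ limit of $v_\varepsilon$ as $\varepsilon\to0$ gives (11).

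Let $k$ be a finite product of factors $e^{-\mathrm{ad}_b}$, $b\in\mathfrak b$. Realize the factors by constant input pulses of total duration $\tau$. Since $\delta u$ in (11) is bounded, $\eta(\tau)\to k\eta(0)$ as $\tau\to0$. So $\|k\|\le C$, which proves **H1**.

Next, take $\eta(0)=p(0)$ in the identity
$$
\langle p(0),\eta(0)\rangle=\langle p(T),\eta(T)\rangle-\int_0^T\langle B^\top p,\delta u\rangle\,dt .
$$
With (11) and $T$ large, this gives (10).

2) *Sufficiency.* By **H1**, the transition matrices $\Phi(t,s)$ of (2) are bounded on $[0,T]^2$, uniformly in $u$. Define
$$
\Sigma=\tfrac14I+\Gamma\int_0^T\Phi(T,t)BB^\top\Phi(T,t)^\top dt,\qquad
\Psi_u(t)=-\Gamma B^\top\Phi(T,t)^\top\Sigma^{-1}\Phi(T,0).
$$
The input $\delta u=\Psi_u\eta(0)$ gives $\eta(T)=\frac14\Sigma^{-1}\Phi(T,0)\eta(0)$. Inequality (10) says that $\|\Sigma^{-1/2}\Phi(T,0)\|\le1$. Since $\|\Sigma^{-1/2}\|\le2$, we get $|\eta(T)|\le\frac12|\eta(0)|$.

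The map $u\mapsto\Psi_u$ is bounded and locally Lipschitz on $L^\infty[0,T]$. Let $\gamma:[0,1]\to G$ be a minimizing geodesic from $x_\star(0)$ to $x(0)$. The equation
$$
\frac{\partial u}{\partial s}(\cdot,s)=\Psi_{u(\cdot,s)}\,\gamma(s)^{-1}\gamma'(s),\qquad u(\cdot,0)=u_\star ,
$$
therefore has a solution in $L^\infty[0,T]$ for all $s\in[0,1]$.

Let $x(\cdot,s)$ be the trajectory from $\gamma(s)$ under $u(\cdot,s)$. It exists on $[0,T]$, because (1) is a left-invariant system on the group $\hat G$ in the proof of Theorem 1. The variation $x^{-1}\partial_sx$ solves (2) with the input constructed above. Integrating over $s$ shows that $u(\cdot,1)$ keeps both errors in (4) below $C\,d(x(0),x_\star(0))$ on $[0,T]$, and at least halves the distance at time $T$. Repeating on consecutive intervals gives (4). ∎
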